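\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfl}{\mathbf{l}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\scrN}{\mathscr{N}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\norm}[1]{\lVert #1\rVert}

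\title{A short proof of strong overall error estimates\\
for the training of neural networks\\ via random initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jentzen and Riekert bounded all moments of the overall error of a ReLU network
which is trained by an arbitrary algorithm with i.i.d.\ random initializations.
We give a short proof of their theorem with the same constants. In place of a
recursively built network for a maximum we use one explicit formula, which counts
levels of the target function and has three hidden layers. As a by-product, the
depth does not have to grow at all. Both stochastic error terms are obtained from
the moments of the exponential distribution. Beyond basic integration theory, the
only result used without proof is Hoeffding's inequality.
\end{abstract}

\tableofcontents

\section{Introduction}

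In supervised learning one tries to recover an unknown function $\cE$ from finitely
many random samples. A common method is to fix the architecture of a deep neural
network (DNN), to run an optimization algorithm from several random starting points,
and to keep the parameter vector with the smallest empirical risk. Three errors arise
(cf., e.g., \cite{BJK,BGJ,CS}). The \emph{approximation error} measures how well the
architecture can represent $\cE$, the \emph{generalization error} measures how far
the empirical risk is from the true risk, and the \emph{optimization error} measures
by how much the algorithm fails to minimize the empirical risk.

Beck, Jentzen, \& Kuckuck \cite{BJK} estimated the overall error in probability, and
Jentzen \& Welti \cite{JW} estimated its moments. Jentzen \& Riekert \cite{JR} then
reduced the depth required in \cite{JW} from linear to logarithmic in the width. A
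textbook account along these lines can be found in \cite{JKW}. This note gives a
simpler proof of the main results of \cite{JR}. The following special case shows
what is being proved.

\begin{theorem}\label{theo:intro}
Let $d,\bfd,\bfL,M,K,N\in\N$, $c\in[2,\infty)$,
$\bfl=(\bfl_0,\dots,\bfl_\bfL)\in\N^{\bfL+1}$ with $\bfl_0=d$, $\bfl_\bfL=1$, and
$\bfd\ge\sum_{i=1}^{\bfL}\bfl_i(\bfl_{i-1}+1)$. For $\theta\in\R^\bfd$ let
$\scrN_\theta\colon\R^d\to[0,1]$ be the ReLU network with architecture $\bfl$,
parameter vector $\theta$, and output clipped to $[0,1]$ (cf.\ \eqref{eq:dnn} below).
Let $\cE\colon[0,1]^d\to[0,1]$ be $c$-Lipschitz with respect to $\norm{\cdot}_1$, let
$X_1,\dots,X_M$ be i.i.d.\ random variables in $[0,1]^d$, and put
$\cR(\theta)=\frac1M\sum_{j=1}^M|\scrN_\theta(X_j)-\cE(X_j)|^2$. Let $\Theta_{k,n}$,
$k,n\in\N_0$, be random variables in $\R^\bfd$ such that
$\Theta_{1,0},\dots,\Theta_{K,0}$ are independent and uniformly distributed on
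$[-c,c]^\bfd$, and let $\bfk$ be a random index which minimizes $\cR(\Theta_{k,n})$
over all $(k,n)\in\{1,\dots,K\}\times\{0,\dots,N\}$ with
$\norm{\Theta_{k,n}}_\infty\le c$. Then
\begin{equation}\label{eq:intro}
\begin{split}
&\E\biggl[\int_{[0,1]^d}|\scrN_{\Theta_\bfk}(x)-\cE(x)|\,\P_{X_1}(\dx x)\biggr]
\le\frac{6dc}{(\min\{2^\bfL,\bfl_1,\dots,\bfl_{\bfL-1}\})^{1/d}}\\
&\qquad+\frac{\bfL(\norm{\bfl}_\infty+1)^\bfL c^{\bfL+1}}
 {K^{[(2\bfL)^{-1}(\norm{\bfl}_\infty+1)^{-2}]}}
+\frac{4c\bfL(\norm{\bfl}_\infty+1)\ln(eM)}{M^{1/4}}.
\end{split}
\end{equation}
If $\bfL\ge4$, then \eqref{eq:intro} remains true with $2^\bfL$ deleted from the
minimum.
\end{theorem}

Here $\Theta_{k,n}$ stands for the state of the $k$-th run after $n$ steps. Nothing is
assumed about these steps, so gradient descent and its stochastic variants are
included. The three summands in \eqref{eq:intro} bound the approximation, the
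optimization, and the generalization error, in this order. Inequality
\eqref{eq:intro} is the conclusion of \cite[Theorem~1.1]{JR}. We deduce it from
Theorem~\ref{theo:main} below, which contains the general result
\cite[Theorem~6.6]{JR} on arbitrary moments, arbitrary cubes, and noisy labels. The
one-dimensional result \cite[Theorem~6.2]{JR} is recovered in Theorem~\ref{theo:1d}.

The main simplification concerns the approximation error. In \cite{JR} an
$L$-Lipschitz function $f$ is approximated by $\max_z(f(z)-L\norm{x-z}_1)$, where $z$
runs through a finite set. The maximum is implemented by a binary tree, and a calculus
of compositions and parallelizations of DNNs serves to follow the widths and the
weights through this recursion. We compute no such maximum. We count how many of the
levels $\min f+j\delta$ lie below $f(x)$, and we discard a level if $f$ does not exceed
it at some grid point near $x$. For a grid $\cZ$ of $n^d$ points this gives
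\begin{equation}\label{eq:F}
F(x)=\min f+\sum_{j=0}^{2n-1}\Biggl(\delta-
\sum_{\substack{z\in\cZ\\ f(z)\le\min f+j\delta}}
\bigl(2\delta-L\norm{x-z}_1\bigr)_+\Biggr)_{\!+},
\end{equation}
where $t_+=\max\{t,0\}$. This expression already is a network with three hidden
layers. Its widths and weights can be read off, and the bound $|F-f|\le2\delta$ takes
a few lines (cf.\ Lemma~\ref{lem:levels}).

The second simplification concerns the stochastic terms. The proof in \cite{JR} relies
on a moment inequality of Rio \cite{Rio}, on the uniform $L^p$-estimates for random
fields in \cite[Section~4]{JW}, and on the analysis of random search by gamma and beta
functions in \cite[Section~5]{JW}. We go back to elementary tail bounds of the kind
used in \cite{BJK}. After rescaling, both tails are at most $e^{-t}$, and this alone
yields the moment bounds of \cite{JR} together with their constants.

Section~\ref{sec:dnn} fixes the notation and proves two standard facts on DNNs.
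Section~\ref{sec:approx} treats the approximation error and Section~\ref{sec:stoch}
the two stochastic errors. The theorems are assembled in Section~\ref{sec:overall}.

\section{Basic properties of deep neural networks (DNNs)}\label{sec:dnn}

The networks considered here are the rectified clipped DNNs of
\cite[Definition~2.8]{BJK}. Both lemmas in this section are known (cf.\
\cite[Lemma~2.30 and Corollary~2.37]{BJK}), and we prove them in the form in which we
need them. Setting~\ref{set:dnn} is in force for the rest of the note.

\subsection{Description of DNNs}

\begin{setting}\label{set:dnn}
Let $d,\bfL\in\N$ and $\bfl=(\bfl_0,\dots,\bfl_\bfL)\in\N^{\bfL+1}$ with $\bfl_0=d$
and $\bfl_\bfL=1$. Let $a<b$, $u<v$, and $\beta\ge c\ge\max\{1,|a|,|b|\}$ be real
numbers. Put
\[
w=\norm{\bfl}_\infty+1\ge2\qquad\text{and}\qquad
D=\textstyle\sum_{i=1}^{\bfL}\bfl_i(\bfl_{i-1}+1)\le\bfL w^2 .
\]
Given a vector $\theta$ with at least $D$ coordinates, read its first $D$ coordinates
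as the entries of $W_1,B_1,\dots,W_\bfL,B_\bfL$, where
$W_i\in\R^{\bfl_i\times\bfl_{i-1}}$ and $B_i\in\R^{\bfl_i}$. For $x\in\R^d$ define
$\scrN_\theta(x)=h_\bfL$, where $h_0=x$ and, with $(\cdot)_+$ acting coordinatewise,
\begin{equation}\label{eq:dnn}
h_i=(W_ih_{i-1}+B_i)_+\quad(0<i<\bfL),\qquad
h_\bfL=\max\{\min\{W_\bfL h_{\bfL-1}+B_\bfL,v\},u\}.
\end{equation}
Lipschitz constants of functions on $[a,b]^d$ refer to the norm $\norm{\cdot}_1$.
\end{setting}

\begin{definition}[$c$-networks]
A function $F\colon\R^d\to\R$ is a \emph{$c$-network with hidden widths
$(k_1,\dots,k_q)$} if it arises from \eqref{eq:dnn} for the architecture
$(d,k_1,\dots,k_q,1)$, with the clipping to $[u,v]$ omitted and with all parameters in
$[-c,c]$.
\end{definition}

\subsection{Embeddings and Lipschitz continuity of DNNs}

\begin{lemma}\label{lem:embed}
Let $F$ be a $c$-network with hidden widths $(k_1,\dots,k_q)$, where $q<\bfL$. Assume
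$\bfl_i\ge k_i$ for $1\le i\le q$ and $\bfl_i\ge2$ for $q<i<\bfL$. Then there is
$\vartheta\in[-c,c]^D$ such that $|\scrN_\vartheta(x)-y|\le|F(x)-y|$ for all
$x\in\R^d$, $y\in[u,v]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Put the two neurons $F_+$ and $(-F)_+$ into each layer $i$ with $q<i<\bfL$. Since
$F=F_+-(-F)_+$, this requires only the output parameters of $F$, their negatives, and
$0,\pm1$. Set all unused parameters to zero. Then $\scrN_\vartheta$ is $F$ clipped to
$[u,v]$, and clipping does not increase the distance to a point of $[u,v]$.
\end{proof}

\begin{lemma}\label{lem:lip}
For $r\ge1$ let $\Lambda_r=c\bfL w^\bfL r^{\bfL-1}$. Then for all
$\theta,\vartheta\in[-r,r]^D$, $x\in[a,b]^d$ we have
$|\scrN_\theta(x)-\scrN_\vartheta(x)|\le\Lambda_r\norm{\theta-\vartheta}_\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $h_i$ and $h_i'$ be the layers \eqref{eq:dnn} for $\theta$ and $\vartheta$. Every
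neuron has at most $w$ parameters, so $\max\{1,\norm{h_i}_\infty\}\le c(wr)^i$ for
$i<\bfL$. The activations are $1$-Lipschitz, and hence
$\Delta_i=\norm{h_i-h_i'}_\infty$ satisfies $\Delta_0=0$ and
\[
\Delta_i\le wr\,\Delta_{i-1}+wc(wr)^{i-1}\norm{\theta-\vartheta}_\infty
\qquad(1\le i\le\bfL).
\]
Induction gives $\Delta_i\le icw^ir^{i-1}\norm{\theta-\vartheta}_\infty$.
\end{proof}

\section{Analysis of the approximation error}\label{sec:approx}

The goal of this section is Proposition~\ref{prop:approx}, which takes the place of
\cite[Proposition~4.8]{JR}. For $d=1$ we use linear interpolation (cf.\
\cite[Lemma~4.1]{JR}), and for $d\ge2$ we use \eqref{eq:F}.

Formula \eqref{eq:F} is a discrete version of the classical layer cake representation,
and its building blocks are known. Forming cells in one layer and their unions in the
next is an old idea for threshold networks (cf., e.g., Lippmann \cite{Lippmann}).
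Lee \& Ye \cite{LY} detect unions of polytopes by ReLU neurons of the form
$(1-\sum_i\phi_i)_+$, and Monico \cite{Monico} proves a qualitative approximation
theorem for three sigmoidal hidden layers by separating closed sets. The point of
Lemma~\ref{lem:levels} is that each level only has to contribute the height $\delta$,
so that the slope $L$ suffices and no large weights occur. We do not aim at the best
rate in terms of the width; for faster rates from more elaborate constructions see,
e.g., \cite{Nagler,SYZ}.

\subsection{One-dimensional approximations}

\begin{lemma}\label{lem:interp}
Let $n\in\N$, $L\in[0,c]$, and let $f\colon[a,b]\to[-c,c]$ be $L$-Lipschitz. Then
there is a $c$-network $F$ with one hidden layer of width $2n$ such that
$|F-f|\le L(b-a)/n$ on $[a,b]$. If $2L\le c$, then the width $n+1$ suffices.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $t_k=a+k(b-a)/n$, let $s_k=\frac{f(t_k)-f(t_{k-1})}{t_k-t_{k-1}}\in[-L,L]$, and
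let
\[
F(x)=f(a)+\textstyle\sum_{k=1}^n s_k\bigl[(x-t_{k-1})_+-(x-t_k)_+\bigr].
\]
For $x\in[t_{k-1},t_k]$ the value $F(x)$ lies between $f(t_{k-1})$ and $f(t_k)$, and
both are within $L(b-a)/n$ of $f(x)$. Collecting equal neurons leaves $n+1$ of them,
with coefficients in $[-2L,2L]$.
\end{proof}

\subsection{Multidimensional approximations}

\begin{lemma}\label{lem:levels}
Let $n\in\N$, $L\in(0,c]$, let $f\colon[a,b]^d\to[-c,c]$ be $L$-Lipschitz, and assume
that $\delta=dL(b-a)/(2n)$ satisfies $2\delta\le c$. Then there is a $c$-network $F$
with hidden widths $(2dn,n^d,2n)$ such that $|F-f|\le2\delta$ on $[a,b]^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Divide $[a,b]^d$ into $n^d$ congruent cubes and let $\cZ$ be the set of their centers.
With $y=\min f$ we write \eqref{eq:F} as
\[
\phi_z(x)=\bigl(2\delta-L\norm{x-z}_1\bigr)_+,\qquad
g_j=\Bigl(\delta-\sum_{z\in\cZ\colon f(z)\le y+j\delta}\phi_z\Bigr)_+,\qquad
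F=y+\sum_{j=0}^{2n-1}g_j .
\]
The first hidden layer consists of the $2dn$ neurons $(x_i-t)_+$ and $(t-x_i)_+$,
where $1\le i\le d$ and $t$ is one of the $n$ possible coordinates of a center. Each
$\norm{x-z}_1$ is a sum of $2d$ distinct such neurons. The second hidden layer consists
of the $\phi_z$, and the third of the $g_j$. The parameters which occur are $0$,
$\pm1$, $\pm t$, $-L$, $2\delta$, $\delta$, and $y$. All of them lie in $[-c,c]$.

Now fix $x\in[a,b]^d$ and write $f(x)=y+s\delta$. Then $0\le s\le2n$, because
$f(x)-y\le dL(b-a)$. Each $g_j(x)$ lies in $[0,\delta]$, and we have the following two
cases.
\begin{enumerate}[(i)]
\item If $j\le s-2$, then $g_j(x)=\delta$. Indeed, $f(z)\le y+j\delta$ implies
$L\norm{x-z}_1\ge f(x)-f(z)\ge2\delta$ and thus $\phi_z(x)=0$.
\item If $j\ge s+1$, then $g_j(x)=0$. Indeed, the center $z$ of a cube containing $x$
satisfies $L\norm{x-z}_1\le\delta$, so that $f(z)\le f(x)+\delta\le y+j\delta$ and
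$\phi_z(x)\ge\delta$.
\end{enumerate}
At least $s-2$ of the indices $j\in\{0,\dots,2n-1\}$ fall under (i), and at most $s+2$
of them do not fall under (ii). Hence $(s-2)\delta\le F(x)-y\le(s+2)\delta$, that is,
$|F(x)-f(x)|\le2\delta$.
\end{proof}

\begin{prop}\label{prop:approx}
Let $A>0$, $L\ge0$, assume $c\ge\max\{2|u|,2|v|,L\}$, and let
$f\colon[a,b]^d\to[u,v]$ be $L$-Lipschitz. If $A>6^d$, assume that
\begin{equation}\label{eq:arch}
\bfL\ge4,\qquad\bfl_1\ge A,\qquad\bfl_2\ge\tfrac{A}{2d},\qquad
\bfl_3\ge\tfrac{A}{3d},\qquad\bfl_i\ge2\quad(0<i<\bfL).
\end{equation}
Then there is $\vartheta\in[-c,c]^D$ such that
$|\scrN_\vartheta-f|\le3dL(b-a)A^{-1/d}$ on $[a,b]^d$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Write $\alpha=A^{1/d}$ and $\varepsilon=3dL(b-a)/\alpha$. If the output bias is the
value of $f$ at the center of $[a,b]^d$ and all other parameters vanish, then the error
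is at most $dL(b-a)/2$ and also at most $v-u\le c$. We may therefore assume that
$\alpha>6$, $L>0$, and $\varepsilon<c$. Then $n=\lceil\alpha/3\rceil$ satisfies
\[
2n\le\alpha\qquad\text{and}\qquad dL(b-a)/n\le\varepsilon<c .
\]
If $d=1$, then $2n\le A\le\bfl_1$, and we take $F$ from Lemma~\ref{lem:interp}. If
$d\ge2$, then $A/\alpha\ge6^{d-1}\ge3d$, so that
\[
2dn\le d\alpha\le A\le\bfl_1,\qquad
n^d\le\tfrac{A}{2^d}\le\tfrac{A}{2d}\le\bfl_2,\qquad
2n\le\alpha\le\tfrac{A}{3d}\le\bfl_3,
\]
and we take $F$ from Lemma~\ref{lem:levels}. In both cases $|F-f|\le\varepsilon$, and
Lemma~\ref{lem:embed} provides $\vartheta$.
\end{proof}

\section{Analysis of the generalization error and the optimization error}
\label{sec:stoch}

Propositions~\ref{prop:gen} and~\ref{prop:opt} below take the place of
\cite[Corollary~5.8]{JR} and \cite[Corollary~5.8]{JW}, respectively. They start from
two standard tail bounds, a union bound over a grid and a volume estimate for random
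search (cf., e.g., \cite{BJK,BGJ,CS}). Lemma~\ref{lem:moment} turns both into moment
bounds. We write $\norm{Z}_{L^p}=(\E[|Z|^p])^{1/p}$ for $p>0$. Hoeffding's inequality
\cite[Theorem~2]{Hoeffding} states that i.i.d.\ random variables
$\eta_1,\dots,\eta_M$ with values in $[0,V]$, $V>0$, satisfy
\begin{equation}\label{eq:hoeffding}
\P\bigl(\bigl|\tfrac1M\textstyle\sum_{j=1}^M\eta_j-\E[\eta_1]\bigr|\ge s\bigr)
\le2\exp(-2Ms^2/V^2)\qquad(s>0).
\end{equation}

\begin{setting}\label{set:data}
Let $M\in\N$, let $(X_j,Y_j)$, $1\le j\le M$, be i.i.d.\ random variables in
$[a,b]^d\times[u,v]$, and define the empirical risk and the true risk by
\[
\cR(\theta)=\tfrac1M\textstyle\sum_{j=1}^M|\scrN_\theta(X_j)-Y_j|^2
\qquad\text{and}\qquad\bfR(\theta)=\E\bigl[|\scrN_\theta(X_1)-Y_1|^2\bigr].
\]
\end{setting}

Since $|\scrN_\theta(X_j)-Y_j|\le v-u$, Lemma~\ref{lem:lip} shows for every outcome and
all $r\ge1$, $\theta,\vartheta\in[-r,r]^D$ that
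\begin{equation}\label{eq:risklip}
\max\bigl\{|\cR(\theta)-\cR(\vartheta)|,\,|\bfR(\theta)-\bfR(\vartheta)|\bigr\}
\le2(v-u)\Lambda_r\norm{\theta-\vartheta}_\infty .
\end{equation}

\subsection{A general moment estimate}

\begin{lemma}\label{lem:moment}
Let $Z\ge0$ be a random variable with $\P(Z>t)\le e^{-t}$ for all $t>0$. Then
$\norm{Z}_{L^p}\le p$ for all $p\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $\xi$ be exponentially distributed with mean $1$. Comparing tails gives
$\norm{Z}_{L^p}\le\norm{\xi}_{L^p}$. Integration by parts and Jensen's inequality give
$\norm{\xi}_{L^p}^p=p\,\E[\xi^{p-1}]\le p\norm{\xi}_{L^p}^{p-1}$.
\end{proof}

\subsection{An upper bound for the generalization error}

\begin{prop}\label{prop:gen}
Assume Setting~\ref{set:data} and let $p\ge1$. Then there is a random variable $G$ such
that $|\cR(\theta)-\bfR(\theta)|\le G$ for every outcome and all
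$\theta\in[-\beta,\beta]^D$, and
\[
\norm{G}_{L^p}\le
\frac{5\max\{v-u,1\}^2\,\bfL w^{3/2}\sqrt{\max\{p,\ln(4M\beta c)\}}}{\sqrt M}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Let $m=\lceil M\beta\Lambda_\beta\rceil$, divide $[-\beta,\beta]^D$ into $m^D$
congruent cubes, and let $G_0$ be the maximum of $|\cR-\bfR|$ over their centers. Every
$\theta\in[-\beta,\beta]^D$ is within $\norm{\cdot}_\infty$-distance $\beta/m$ of a
center. By \eqref{eq:risklip}, the variable $G=G_0+4(v-u)/M$ thus has the first
property.

The inequality $k\le2^{k-1}$, $k\in\N$, gives
$4\bfL w^\bfL\le2^{\bfL w+1}\le4^{\bfL w}$, and therefore
\[
2m\le4Mc\bfL w^\bfL\beta^\bfL\le(4M\beta c)^{\bfL w}.
\]
As $D\le\bfL w^2$, we obtain $2m^D\le e^H$ with $H=\bfL^2w^3\ln(4M\beta c)$. Now
\eqref{eq:hoeffding} with $V=(v-u)^2$ and a union bound yield
$\P(G_0>s)\le\exp(H-2Ms^2/V^2)$ for $s>0$. Hence Lemma~\ref{lem:moment} applies to
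$Z=(2MG_0^2/V^2-H)_+$, and
\[
\norm{G_0}_{L^p}^2\le\norm{G_0^2}_{L^p}\le\frac{V^2(H+p)}{2M}
\le\frac{(v-u)^4\bfL^2w^3\max\{p,\ln(4M\beta c)\}}{M}.
\]
So $\norm{G_0}_{L^p}$ is at most one fifth of the asserted bound, while $4(v-u)/M$ is
at most four fifths of it.
\end{proof}

\subsection{An upper bound for the optimization error}

\begin{prop}\label{prop:opt}
Assume Setting~\ref{set:data}, let $K\in\N$, $p\ge1$, $\vartheta\in[-c,c]^D$, and let
$U_1,\dots,U_K$ be independent and uniformly distributed on $[-c,c]^D$. Then
\[
\Bigl\lVert\min_{1\le k\le K}|\cR(U_k)-\cR(\vartheta)|\Bigr\rVert_{L^p}
\le4(v-u)\bfL w^\bfL c^{\bfL+1}(p/K)^{1/D}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $T=\min_k\norm{U_k-\vartheta}_\infty/(2c)$, so that $T\le1$ almost surely. For
$t\in[0,1]$ each interval $[\vartheta_i-2ct,\vartheta_i+2ct]$ covers at least the
fraction $t$ of $[-c,c]$. Thus $\P(T>t)\le(1-t^D)^K\le\exp(-Kt^D)$, and
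Lemma~\ref{lem:moment} applies to $Z=KT^D$. With Jensen's inequality we get
$\norm{T}_{L^p}\le\norm{T^D}_{L^p}^{1/D}\le(p/K)^{1/D}$. By \eqref{eq:risklip}, the
minimum in the assertion is at most $4c(v-u)\Lambda_cT$, and
$c\Lambda_c=\bfL w^\bfL c^{\bfL+1}$.
\end{proof}

\section{Overall error analysis}\label{sec:overall}

Proposition~\ref{prop:overall} adds up the three errors by the usual decomposition
(cf.\ \cite[Lemma~4.3]{BJK} and \cite[Proposition~6.1]{JW}). Inserting the networks
from Section~\ref{sec:approx} gives Theorems~\ref{theo:1d} and~\ref{theo:main}, and the
latter implies Theorem~\ref{theo:intro}.

\subsection{A general estimate for training via random initializations}

\begin{setting}\label{set:train}
Assume Settings~\ref{set:dnn} and~\ref{set:data}. Let $\bfd,K,N\in\N$ with $\bfd\ge D$,
let $p>0$, $L\ge0$, and let $\fN\subseteq\{0,\dots,N\}$ contain $0$. Let
$\cE\colon[a,b]^d\to[u,v]$ be $L$-Lipschitz with $\cE(X_1)=\E[Y_1|X_1]$ almost surely.
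Let $\Theta_{k,n}$, $k,n\in\N_0$, be random variables in $\R^\bfd$ such that
$\Theta_{1,0},\dots,\Theta_{K,0}$ are independent and uniformly distributed on
$[-c,c]^\bfd$. Let $\bfk$ be a random variable in $(\N_0)^2$ which minimizes
$\cR(\Theta_{k,n})$ over all $(k,n)\in\{1,\dots,K\}\times\fN$ with
$\norm{\Theta_{k,n}}_\infty\le\beta$. Finally, put
\begin{gather*}
\Err(\theta)=\int_{[a,b]^d}|\scrN_\theta(x)-\cE(x)|^2\,\P_{X_1}(\dx x),\\
S=\frac{4(v-u)\bfL w^\bfL c^{\bfL+1}\max\{p,1\}}{K^{1/(\bfL w^2)}}
+\frac{10\max\{v-u,1\}^2\,\bfL w^{3/2}\max\{p,\ln(4M\beta c)\}}{\sqrt M}.
\end{gather*}
\end{setting}

\begin{prop}\label{prop:overall}
Assume Setting~\ref{set:train}. Then for all $\vartheta\in[-c,c]^D$ we have
\[
\norm{\Err(\Theta_\bfk)}_{L^p}
\le\sup\nolimits_{x\in[a,b]^d}|\scrN_\vartheta(x)-\cE(x)|^2+S .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:overall}]
The function $\Err$ is continuous by Lemma~\ref{lem:lip}, and $\bfk$ takes finitely
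many values, so $\Err(\Theta_\bfk)$ is a random variable. The left-hand side is
nondecreasing in $p$, and $S$ is the same for all $p\in(0,1]$ because
$\ln(4M\beta c)>1$. We may thus assume $p\ge1$.

Since $0\in\fN$ and $c\le\beta$, almost surely all indices $(k,0)$, $1\le k\le K$,
compete in the definition of $\bfk$. Hence $\norm{\Theta_\bfk}_\infty\le\beta$ and,
almost surely, $\cR(\Theta_\bfk)\le\min_k\cR(\Theta_{k,0})$. We now delete the last
$\bfd-D$ coordinates of $\Theta_\bfk$ and of the $\Theta_{k,0}$, on which the network
does not depend. Both inequalities persist, and the $\Theta_{k,0}$ become independent
and uniformly distributed on $[-c,c]^D$.

The identity $\E[Y_1-\cE(X_1)|X_1]=0$ shows that
$\bfR(\theta)=\Err(\theta)+\E[|Y_1-\cE(X_1)|^2]$ for every $\theta$. With $G$ from
Proposition~\ref{prop:gen} we conclude that almost surely
\begin{align*}
\Err(\Theta_\bfk)-\Err(\vartheta)=\bfR(\Theta_\bfk)-\bfR(\vartheta)
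&\le\cR(\Theta_\bfk)-\cR(\vartheta)+2G\\
&\le\min_{1\le k\le K}|\cR(\Theta_{k,0})-\cR(\vartheta)|+2G .
\end{align*}
By Minkowski's inequality and Propositions~\ref{prop:gen} and~\ref{prop:opt}, the last
expression has $L^p$-norm at most $S$. Here we use
$(p/K)^{1/D}\le pK^{-1/(\bfL w^2)}$ and $\sqrt t\le t$ for $t\ge1$. The assertion
follows, since $\Err\ge0$ and
$\Err(\vartheta)\le\sup_x|\scrN_\vartheta(x)-\cE(x)|^2$.
\end{proof}

\subsection{The one-dimensional strong overall error estimate}

\begin{theorem}\label{theo:1d}
Assume Setting~\ref{set:train} with $d=1$ and $c\ge\max\{|u|,|v|,2L\}$. Let $A>0$ and
assume $\bfL\ge2$, $\bfl_1\ge A+2$, and $\bfl_i\ge2$ for $1<i<\bfL$. Then
\[
\norm{\Err(\Theta_\bfk)}_{L^p}\le L^2(b-a)^2A^{-2}+S .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo:1d}]
Apply Lemma~\ref{lem:interp} to $f=\cE$ with $n=\lceil A\rceil$. As
$n+1\le A+2\le\bfl_1$, Lemma~\ref{lem:embed} gives $\vartheta\in[-c,c]^D$ with
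$|\scrN_\vartheta-\cE|\le L(b-a)/A$. Insert it into Proposition~\ref{prop:overall}.
\end{proof}

\subsection{The multidimensional strong overall error estimate}

Under hypothesis \eqref{eq:archJR}, the next result is exactly
\cite[Theorem~6.6]{JR}.

\begin{theorem}\label{theo:main}
Assume Setting~\ref{set:train} with $c\ge\max\{2|u|,2|v|,L\}$ and let $A>0$. If
$A>6^d$, assume that
\begin{equation}\label{eq:archJR}
\bfL\ge2+\bigl\lceil\log_2\tfrac{A}{2d}\bigr\rceil,\qquad\bfl_1\ge A,\qquad
\bfl_i\ge3\bigl\lceil\tfrac{A}{2^id}\bigr\rceil\quad(1<i<\bfL),
\end{equation}
or merely that \eqref{eq:arch} holds. Then
\begin{equation}\label{eq:main}
\begin{split}
&\biggl(\E\biggl[\biggl(\int_{[a,b]^d}|\scrN_{\Theta_\bfk}(x)-\cE(x)|^2\,
\P_{X_1}(\dx x)\biggr)^{\!p}\,\biggr]\biggr)^{\!1/p}\\
&\le\frac{9d^2L^2(b-a)^2}{A^{2/d}}
+\frac{4(v-u)\bfL(\norm{\bfl}_\infty+1)^\bfL c^{\bfL+1}\max\{p,1\}}
 {K^{[\bfL^{-1}(\norm{\bfl}_\infty+1)^{-2}]}}\\
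&\quad+\frac{10\max\{v-u,1\}^2\,\bfL(\norm{\bfl}_\infty+1)^{3/2}
 \max\{p,\ln(4M\beta c)\}}{\sqrt M}.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
If $A>6^d$, then $A/(2d)>3$. In this case \eqref{eq:archJR} gives $\bfL\ge4$,
$\bfl_2\ge3A/(4d)$, $\bfl_3\ge3A/(8d)$, and $\bfl_i\ge3$ for $0<i<\bfL$, and so it
implies \eqref{eq:arch}. Proposition~\ref{prop:approx} therefore applies to $f=\cE$.
Inserting the resulting $\vartheta$ into Proposition~\ref{prop:overall} gives
\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:intro}]
Let $\mu$ be the minimum in \eqref{eq:intro}, with $2^\bfL$ deleted if $\bfL\ge4$. It
suffices to prove \eqref{eq:intro} with $\mu$ in place of that minimum. Put $A=\mu/2$.
If $A>6^d$, then $\mu>12>2^3$, so $\bfL\ge4$ and \eqref{eq:arch} holds. We apply
Theorem~\ref{theo:main} with $a=u=0$, $b=v=p=1$, $L=\beta=c$, and $Y_j=\cE(X_j)$. By
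Jensen's inequality and the subadditivity of the square root, the left-hand side of
\eqref{eq:intro} is at most
\[
\bigl(\E[\Err(\Theta_\bfk)]\bigr)^{1/2}
\le\frac{3dc}{A^{1/d}}
+\frac{2(\bfL w^\bfL c^{\bfL+1})^{1/2}}{K^{1/(2\bfL w^2)}}
+\frac{(10\bfL w^{3/2}\ln(4Mc^2))^{1/2}}{M^{1/4}}.
\]
Each summand is bounded by its counterpart in \eqref{eq:intro}. For the first we use
$A^{-1/d}\le2\mu^{-1/d}$, for the second $\bfL w^\bfL c^{\bfL+1}\ge4$, and for the
third $\ln(4Mc^2)\le\ln M+2c\le c^2\ln(eM)$ together with $\ln(eM)\ge1$.
\end{proof}

\end{document}
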